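# The Limits of Hypothesis-Based Clustering When the Clusters Are Perfect

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypothesis-based clustering (Mansour et al., 2020) trains $q$ models and lets each client use the best one. Its generalization bound does not vanish as clients are added if each client holds only $n$ examples. We determine how much of this error is unavoidable when some $q$ classifiers fit all clients perfectly. With unlimited clients, and up to factors polylogarithmic in $q$, the minimax risk is
$$\min\left\{\frac1n,\ \frac{q^{2/7}}{n^{12/7}},\ \frac{\sqrt q}{n^2}\right\}\quad\text{for } n<q,$$
and it drops to zero at $n=q$. The middle term disappears if the models must belong to the hypothesis class. So leaving the class helps by a polynomial factor, even though the class contains a perfect solution. We also find the dependence on the number of clients. With at most $\exp(q^{2/5})$ clients, no learner improves on the rate $1/n$ of the original objective by more than logarithmic factors.

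## 1 Introduction

Consider a mail provider that ships $q$ spam filters and lets each user keep the one that suits them. The provider has a huge number of users, but each contributes only a few labeled messages. Even if some set of $q$ filters would satisfy everyone, it is unclear whether such short samples can reveal it. A filter that fits a user's sample may be perfect for that user, or it may only be close.

Mansour et al. (2020) formalized this approach to personalization as *hypothesis-based clustering* and proposed the algorithm HypCluster. For $p$ clients with $n$ examples each, their bound contains a term of order $\sqrt{(\log q)/n}$, whatever the value of $p$. When a perfect solution exists, standard arguments improve this to $(\log q)/n$. The metalearning theory of Aliakbarpour et al. (2024) implies that the error tends to zero once $n\ge q$. To our knowledge, the optimal error for $n<q$ was not known. Appendix A discusses these works and the origins of our techniques.

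We give lower bounds for all learners, and an algorithm that matches them throughout the range $n<q$.

## 2 Preliminaries

### 2.1 Notation

We consider labels in $\{-1,+1\}$, the zero-one loss, and a class $\mathcal H$ of VC dimension at most $d$. A client is a distribution $\mathcal D$ over labeled examples, and $\mathcal L_{\mathcal D}(h)$ is the loss of $h$ on it. A *population* $\mathcal P$ is a distribution over clients. A *menu* is a list $\mathbf h=(h_1,\dots,h_q)$ of classifiers, with $q\ge2$. Its risk is
$$\mathcal L_{\mathcal P}(\mathbf h)=\mathbb E_{\mathcal D\sim\mathcal P}\Big[\min_i\mathcal L_{\mathcal D}(h_i)\Big].$$
This is the objective of Mansour et al., evaluated on unseen clients. The population is *realizable* if some menu in $\mathcal H^q$ has risk zero.

A learner receives $n$ i.i.d. examples from each of $p$ clients drawn independently from $\mathcal P$, and outputs a menu $\hat{\mathbf h}$. The minimax risk is
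$$M=\sup_{\mathcal H}\ \inf_{\text{learner}}\ \sup_{\mathcal P\text{ realizable}}\mathbb E\big[\mathcal L_{\mathcal P}(\hat{\mathbf h})\big].$$
We write $M_{\rm prop}\ge M$ for the same quantity over *proper* learners, whose output lies in $\mathcal H^q$. To isolate the error caused by small local samples, we assume throughout that
$$d\ge\log_2(8q),\qquad p\ge(dqn)^8 .$$
The lower bounds use only the first condition, and the upper bounds only the second. We set
$$\Lambda=\ln(2q),\qquad k=\min\{n,\lceil\ln p\rceil\}.$$
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

The *error pattern* of an example is the set $z$ of indices of the models that misclassify it. For a distribution $P$ over patterns, let $\mu_i(P)=P(i\in z)$ and $\mu_*(P)=\min_i\mu_i(P)$.

### 2.2 The empirical objective

HypCluster aims to minimize the average over clients of $\min_i\mathcal L_{\hat{\mathcal D}}(h_i)$, where $\hat{\mathcal D}$ is the client's empirical distribution. On a realizable population, every exact minimizer has expected risk at most $C\Lambda/n$ (Appendix B.1).

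For $n<q$, more clients do not improve this guarantee beyond the logarithm. Let every client be uniform on the same $n+1$ labeled points. Let $\mathcal H$ consist of the correct classifier and, for each point, a classifier that errs only there. The latter $n+1$ classifiers always have empirical objective zero, and their risk is $1/(n+1)$.

## 3 Our contributions

Our main result identifies both minimax risks.

**Theorem 1 (Appendix E).** *Suppose $k<q$, and let*
$$\Phi_{\rm prop}=\min\Big\{\frac1n,\frac{\sqrt q}{nk}\Big\},\qquad \Phi=\min\Big\{\frac1n,\frac{q^{2/7}}{(nk)^{6/7}},\frac{\sqrt q}{nk}\Big\}.$$
*Then*
$$\frac c\Lambda\,\Phi\le M\le C\Lambda^3\,\Phi,\qquad \frac c\Lambda\,\Phi_{\rm prop}\le M_{\rm prop}\le C\Lambda^3\,\Phi_{\rm prop}.$$

The remaining case $k\ge q$ requires $n\ge q$. There the risk vanishes as $p$ grows, but slowly.

**Theorem 2 (Appendix E).** *If $n\ge q$, then*
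$$\frac{c}{n\sqrt q}\,p^{-1/q}\le M\le M_{\rm prop}\le\frac{C\Lambda}{n}\Big(\frac{d\ln p}{p}\Big)^{1/q}.$$

Letting $p\to\infty$ and dropping powers of $\Lambda$ gives the following worst-case risks.

| Examples per client | Empirical objective | Best proper learner | Best learner |
|---|---|---|---|
| $n\le q^{2/5}$ | $1/n$ | $1/n$ | $1/n$ |
| $q^{2/5}\le n\le q^{1/2}$ | $1/n$ | $1/n$ | $q^{2/7}/n^{12/7}$ |
| $q^{1/2}\le n\le q^{3/4}$ | $1/n$ | $\sqrt q/n^2$ | $q^{2/7}/n^{12/7}$ |
| $q^{3/4}\le n<q$ | $1/n$ | $\sqrt q/n^2$ | $\sqrt q/n^2$ |
| $n\ge q$ | $0$ | $0$ | $0$ |

We draw three conclusions.

- **Exactly $q$ examples per client are needed for consistency.** At $n=q-1$, every learner has worst-case risk at least $cq^{-3/2}$ for every $p$.
- **The empirical objective is polynomially suboptimal, and so is every proper learner.** At $n=\sqrt q$, the optimal proper risk is about $q^{-1/2}$, while the optimal risk is about $q^{-4/7}$.
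- **These gains require exponentially many clients.** If $k\le q^{2/5}$, then $\Phi=1/n$, which the empirical objective attains up to a factor $C\Lambda$.

## 4 Lower bounds

### 4.1 Imitating a perfect model

We first show that a client with $u$ nearly perfect models can look exactly like a client with a perfect one. For integers $1\le r<u$, let
$$\varepsilon(r,u)=\frac{c_0}{r\,(\ln u+r/\sqrt u)},$$
where $c_0$ is a small absolute constant.

**Lemma 3 (Appendix C.1).** *There are finitely supported priors $\nu_0,\nu_1$ over distributions $P$ on subsets of $[u]$ with the following properties.*

1. *Drawing $P$ from the prior, and then $r$ independent patterns from $P$, gives the same law under both priors.*
2. *Under $\nu_0$, always $\mu_*(P)=0$.*
3. *Under $\nu_1$, with probability at least $1/16$, $\mu_*(P)\ge\varepsilon(r,u)$. If $r=u-1$, this holds with $\min_iP(z=\{i\})$ in place of $\mu_*(P)$.*

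Property 2 must hold with probability one for the population to be realizable. This is impossible for $r\ge u$, because a sample under $\nu_1$ could then refute all $u$ models.

### 4.2 Hard populations

Let $\zeta_r=1$ if $n\le r$, and $\zeta_r=\frac{r+1}{en}(4p)^{-1/(r+1)}$ otherwise.

**Theorem 4 (Appendices C.2–C.5).** *There is an absolute integer constant $B$ such that the following hold.*

*(a) If $u=\lfloor q/2\rfloor$ and $1\le r<u$, then $M_{\rm prop}\ge c\,\zeta_r\,\varepsilon(r,u)$.*

*(b) If $K$ is a positive multiple of $B$, $K^3\le q/4$, $u=\lfloor q/(4K)\rfloor$ and $1\le r<u$, then $M\ge c\min\{K^3/q,\ \zeta_r\,\varepsilon(r,u)\}$.*

*(c) $M\ge c\,\zeta_{q-1}\,q^{-3/2}$.*

Part (b) explains the exponents in Theorem 1. Each hard client has $u\approx q/K$ nearly perfect models, which conceal an error of about $\sqrt u/(nk)$. A majority of three of them would remove most of that error, but a fixed triple helps only about a $K^{-3}$ fraction of the clients. We show that no Boolean function helps more, up to a constant factor.

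The learner must therefore give up about $K^3$ other models, at a cost of about $1/q$ each. Balancing $K^3/q\approx q^2/u^3$ against $\sqrt u/(nk)$ gives $u\approx(q^2nk)^{2/7}$.

## 5 Clustering with votes

### 5.1 A score for menus

The upper bound rests on a matching dichotomy. Either a client's loss can be detected far below the scale $1/n$, or many models have errors that rarely overlap. For a nonempty set $U$, let $w_U(z)=|z\cap U|/|U|$.

**Lemma 5 (Appendix D.1).** *There is an absolute constant $C_2$ with the following property. Let $Q,u\le q$ and $\kappa$ be positive integers with $C_2\sqrt u\Lambda^2\le\kappa\le q$, and put $t=\kappa^2/(C_2\sqrt u\Lambda^2)$. There are a statistic $T$ of $\kappa$ subsets of $[Q]$, with $|T|\le e^{2\kappa}$, and a functional $V$ with values in $[0,1]$, such that for every pattern distribution $P$:*

1. *$|\mathbb E_{P^{\otimes\kappa}}T-V(P)|\le3/t$.*
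2. *If $\mu_*(P)=0$, then $V(P)=0$.*
3. *Either $\mu_*(P)\le\Lambda(4V(P)+1/t)$, or some $U\subseteq[Q]$ with $|U|>u$ satisfies $\mathbb E_P[w_U^2]\le1/u+\Lambda/t$.*

### 5.2 Algorithm: VoteCluster

> **Algorithm VoteCluster$(u,s)$**
>
> Let $Q=q-s$, $\kappa=\lfloor k/32\rfloor$ and $b=\lfloor n/\kappa\rfloor$. Take $\kappa$ disjoint blocks of $b$ examples from each client.
>
> 1. Given $\mathbf h\in\mathcal H^Q$ and a client, let $z_j$ be the set of models that err somewhere in block $j$. The client's score is $\min_i\mathcal L_{\hat{\mathcal D}}(h_i)+T(z_1,\dots,z_\kappa)/b$.
> 2. Choose $\mathbf h\in\mathcal H^Q$ with the smallest average score.
> 3. Draw $s$ independent uniform triples from $[Q]^3$. Output $\mathbf h$ together with the majority vote of each triple.

### 5.3 Generalization bounds

**Theorem 6 (Appendix D.2).** *If $k<q$, then $M_{\rm prop}\le C\Lambda^3\sqrt q/(nk)$. Moreover, for every integer $u$ with $k^{4/3}\le u\le q$,*
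$$M\le C\Lambda^3\Big(\frac{q^2}{u^3}+\frac{\sqrt u}{nk}\Big).$$

Where these bounds improve on Section 2.2, VoteCluster attains them. The first uses $u=q$ and $s=0$, and the second uses $s=\lceil\Lambda(q/u)^3\rceil$.

## 6 Conclusion

We determined the minimax risk of realizable hypothesis-based clustering, for proper and for unrestricted learners, within a factor $O(\log^4q)$ whenever $k<q$. For $k\ge q$ we found the exponent of $p$, but the bounds differ by a factor of order $\sqrt q\,\Lambda\,(d\ln p)^{1/q}$. The upper bounds are statistical, and we make no claim of computational efficiency.

## Appendix A. Related works

### A.1 Learning from many small samples

The closest work is that of Aliakbarpour et al. (2024). In their terms, a menu is a shared representation, and selecting one of $q$ models has non-realizability certificates of size $q$. This gives consistency at $n=q$. The upper bound in Theorem 2 is their argument with the dependence on $n$ worked out.

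Deng and Qiao (2024) make the same realizability assumption, but must assign an accurate classifier to each observed client. Their bounds use at least about $1/\epsilon$ examples per client for error $\epsilon$. Ghosh et al. (2020) analyze alternating minimization under convexity and separation assumptions.

Tian et al. (2017) and Vinayak et al. (2019) showed that a population of coins can be learned more accurately than its members. The quantity $\min\{n,\log p\}$ also governs their rates.

### A.2 Techniques

Lemma 3 combines Poisson moment matching (Wu and Yang, 2019), interpolation at squares (Špalek, 2008), and the composition argument for the AND-OR tree (Bun and Thaler, 2013; Sherstov, 2013). Exact realizability makes the approximation problem one-sided, as in the compositions studied by Sherstov (2014).

Lemma 5 builds on approximate inclusion-exclusion (Linial and Nisan, 1990). It also uses the idea of filtering and then approximating each conjunction, from Sherstov (2018). The breakpoint $q^{3/4}$ parallels the approximate degree of surjectivity (Sherstov, 2018; Bun et al., 2018).

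Majorities of three go back to Schapire (1990). The population in Theorem 4(b) is a dictatorship test in the spirit of Bellare et al. (1998). The one in Theorem 4(c) encodes a classical color-critical graph, the join of a clique and a five-cycle.

## Appendix B. Supplementary material for the empirical objective

For a menu and a client, write $e_*=\min_i\mathcal L_{\mathcal D}(h_i)$. Write $\bar e=\mathbb E[\min_i\mathcal L_{\hat{\mathcal D}}(h_i)]$, where the expectation is over the client's sample.

### B.1 The bound $C\Lambda/n$

Let $F(S;\mathbf h)$ depend only on the losses of at most $q$ hypotheses on a client's sample $S$, and suppose $|F|\le3p^{1/16}$. By Sauer's lemma, menus from $\mathcal H$ produce at most $(pn+1)^{dq}$ loss tables on the data. Symmetrization and Massart's lemma give
$$\mathbb E\sup_{\mathbf h}\Big|\frac1p\sum_{j=1}^pF(S_j;\mathbf h)-\mathbb EF(S;\mathbf h)\Big|\le Cp^{1/16}\sqrt{\frac{dq\ln(2pn)}p}\le Cp^{-1/4}\le\frac C{n^2}.\tag{1}$$

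If $e_*\ge8\Lambda/n$, the Chernoff and union bounds show that all empirical losses are at least $e_*/2$ with probability at least $1-qe^{-\Lambda}=1/2$. Hence
$$e_*\ge8\Lambda/n\quad\Longrightarrow\quad e_*\le4\bar e.\tag{2}$$
On a realizable population, a minimizer has empirical objective zero. By (1) and (2), its expected risk is at most $C\Lambda/n$.

### B.2 The case $n\ge q$

Fix a menu and a client, and let $\theta=\min\{e_*,1/n\}/2$. Put $f(m,j)=m(m-1)\cdots(m-j+1)\,\theta^j$. We claim that $m\le n$ independent error patterns cover any given $j$ indices with probability at least $f(m,j)$.

This is clear if $m=0$ or $j=0$. Otherwise, let the first pattern cover $Z$ of the indices, so that $\mathbb EZ\ge2j\theta$. Since $f(m-1,i)\le f(m-1,i-1)/2$ for all $i\ge1$,
$$f(m-1,j-Z)\ge f(m-1,j)+\tfrac Z2f(m-1,j-1).$$
The right side has expectation at least $f(m-1,j)+j\theta f(m-1,j-1)=f(m,j)$. The claim follows by induction.

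Let $\pi$ be the probability that no model fits the client's sample. Then $\pi\ge f(n,q)\ge(n\theta/e)^q$. Also, $\pi\ge1/2$ if $e_*>\Lambda/n$. Therefore
$$e_*\le\frac{2e\Lambda}n\,\pi^{1/q}+2\pi .$$

Apply the realizable growth-function bound (Blumer et al., 1989), treating each client's sample as one observation. With probability at least $1-1/p$, every menu with empirical objective zero has $\mathbb E_{\mathcal D}\pi\le Cdq\ln(p)/p$. By Jensen's inequality and $p\ge(dqn)^8$, the expected risk of a minimizer is at most $C\Lambda(d\ln p/p)^{1/q}/n$.

## Appendix C. Supplementary material for the lower bounds

### C.1 Proof of Lemma 3

Let $\gamma=10^{-3}$ and $\beta=\gamma/4$.

**Lemma 7.** *For each integer $D\ge1$ there are finitely supported probability measures $\psi_0,\psi_1$ on $[0,\infty)$ such that:*

- *$\psi_0(\{0\})\ge1-\gamma$;*
- *$\psi_1$ is supported on $[a,\infty)$, where $a=\beta/(15D)$, and has second moment at most $10^{-5}$;*
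- *the mixtures $\pi_i=\int\mathrm{Poi}(\theta)\,d\psi_i(\theta)$ satisfy $\|\pi_0-\pi_1\|_1\le e^{-D}$.*

*Proof.* Let $x_j=j^2/(15D)$ for $0\le j\le D$. The Lagrange weights at $a$ are $c_j=\prod_{l\ne j}(\beta-l^2)/(j^2-l^2)$. We have $c_0>0$, and for $j\ge1$,
$$|c_j|\le\frac{2\beta}{j^2}\cdot\frac{(D!)^2}{(D+j)!\,(D-j)!}\le\frac{2\beta}{j^2}\,e^{-j^2/(2D)}.$$

The signed measure $\delta_a-\sum_jc_j\delta_{x_j}$ annihilates polynomials of degree at most $D$. Its positive and negative parts have equal mass, which is at least one. Normalize them to obtain $\psi_1$ and $\psi_0$, respectively.

The mass of $\psi_0$ off zero is at most $\sum_{j\ge1}|c_j|\le\gamma$. Since $j^2e^{-j^2/(2D)}\le D$, the second moment of $\psi_1$ is at most $(\beta^2+2\beta D^2)/(15D)^2\le10^{-5}$.

Both measures live on $[0,D/15]$ and share their first $D$ moments. Expanding the Poisson probabilities in powers of $\theta$ gives
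$$\|\pi_0-\pi_1\|_1\le\sum_{l>D}\frac{(2D/15)^l}{l!}\le\sum_{l>D}e^{-l}\le e^{-D}.\qquad\blacksquare$$

**Lemma 8.** *Let $u\ge2$ and $0\le L\le3u$. Take $\psi_1$ from Lemma 7 with $D=\lceil\ln u+1+9(L+3)/\sqrt u\rceil$. Let $A(\theta)=\mathbb E\,G(N_1,\dots,N_u)$, where $|G|\le e^L$ and the $N_i\sim\mathrm{Poi}(\theta_i)$ are independent. If $|A(\theta)|\le1$ whenever some $\theta_i=0$, then $|\int A\,d\psi_1^{\otimes u}|<4$.*

*Proof.* Write $\psi_0=(1-\gamma)\delta_0+\gamma\psi'$ with $\psi'$ a probability measure. For $I\subseteq[u]$, let $g(I)$ be the mean of $A$ when the coordinates in $I$ follow $\psi'$ and the others follow $\psi_1$, independently.

Suppose $|g(\emptyset)|\ge4$. Choose $I$ to maximize $|g(I)|\,500^{-|I|}$, and put $R=|g(I)|$. Then $4\cdot500^{|I|}\le R\le e^{3u}$, so $|I|\le u/2$. By maximality, $|g(I\cup J)|\le500^{|J|}R$ for every $J$ disjoint from $I$.

Let $\phi(x)$ be the mean of $A$ when the coordinates in $I$ follow $\psi'$ and the others follow $(1-x)\psi_1+x\psi_0$. Then $|\phi(0)|=R$. Expand the latter mixture into its three components $\psi_1$, $\psi'$ and $\delta_0$. For $x\in[0,1]$, the terms containing $\delta_0$ contribute at most one in absolute value. Hence
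$$|\phi(x)|\le1+R\,(1-x+500\gamma x)^{u-|I|}\le R/4+R\,(1-x/2)^{u/2}.$$
Thus $|\phi|\le5R/4$ on $[0,1]$, and $|\phi(x_0)|\le3R/4$ at $x_0=\min\{1,4/u\}$.

The function $\phi$ is a polynomial. Each count outside $I$ has law $\pi_1+x(\pi_0-\pi_1)$, so the coefficient of $x^j$ has absolute value at most $e^L(ue^{-D})^j$. Truncating at degree $\ell=\lfloor\sqrt u/9\rfloor$ therefore changes $\phi$ by at most $2e^{-3}\le R/16$ on $[0,1]$, and leaves $\phi(0)$ unchanged.

The truncation is bounded by $3R/2$, and it moves by at least $3R/16$ between $0$ and $x_0$. Markov's inequality for polynomials bounds its derivative on $[0,1]$ by $3\ell^2R\le uR/27$. So it moves by at most $4R/27<3R/16$, a contradiction. $\blacksquare$

*Proof of Lemma 3.* Let $w=\lfloor(u-1)/r\rfloor$ and $N=rw$, so that $u/2\le N<u$. Put $L=2r+\ln u+1\le3u$. Take $D$, $\psi_1$ and $a$ as in Lemmas 7 and 8. Then $D\le C(\ln u+r/\sqrt u)$.

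**The target distributions.** Let $\theta_0=N-u\int x\,d\psi_1(x)>0$. For $\theta\in[0,\infty)^u$, write $|\theta|=\theta_0+\sum_{i\ge1}\theta_i$. Make $w$ independent draws from $\{0,\dots,u\}$ with probabilities $\theta_i/|\theta|$, and let $P_\theta$ be the law of the set of nonzero values drawn. Define
$$\mathcal G=\big\{P_\theta:\ \theta\in(\operatorname{supp}\psi_1)^u,\ \big||\theta|-N\big|\le\sqrt N/2\big\}.$$
Every $P\in\mathcal G$ has $\mu_*(P)\ge1-(1-a/(2N))^w\ge a/(4r)\ge\varepsilon(r,u)$. If $r=u-1$, then $w=1$, so the patterns have at most one element.

**Duality.** Let $\mathcal K_0$, $\mathcal K_{\mathcal G}$ and $\mathcal K$ be the convex hulls of the laws $P^{\otimes r}$ over $\{P:\mu_*(P)=0\}$, over $\mathcal G$, and over all $P$. These are compact subsets of a finite-dimensional space. It suffices to show that $\mathcal K_0$ meets $\frac1{16}\mathcal K_{\mathcal G}+\frac{15}{16}\mathcal K$.

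Suppose not. Strict separation, followed by a shift and a rescaling, gives a symmetric function $F$ of $r$ patterns whose mean $\bar F(P)=\mathbb E_{P^{\otimes r}}F$ satisfies
$$\bar F\ge0\text{ everywhere},\qquad\bar F\le1\text{ when }\mu_*=0,\qquad\bar F\ge16\text{ on }\mathcal G.$$

Suppose $z_1,\dots,z_r$ do not cover $[u]$. For nonempty $I\subseteq[r]$, the empirical distribution $P_I$ of $(z_j)_{j\in I}$ has $\mu_*(P_I)=0$. By the polarization identity,
$$|F(z_1,\dots,z_r)|=\Big|\frac1{r!}\sum_{I\ne\emptyset}(-1)^{r-|I|}\,|I|^r\,\bar F(P_I)\Big|\le(2e)^r.\tag{3}$$

**Poissonization.** Take independent $N_i\sim\mathrm{Poi}(\theta_i)$ for $0\le i\le u$. If their sum is $N$, arrange $N_i$ copies of each $i$ in uniformly random order and cut the sequence into $r$ pieces of length $w$. Conditionally on the sum being $N$, this yields $r$ independent patterns from $P_\theta$. They never cover $[u]$, because $N<u$.

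Consider the variable that equals $F/\Pr(\mathrm{Poi}(N)=N)$ when the sum is $N$, and zero otherwise. Let $G$ be its conditional mean given $N_1,\dots,N_u$. This function does not depend on $\theta_1,\dots,\theta_u$. By (3) and Stirling's bound, $|G|\le e\sqrt N(2e)^r\le e^L$. Its mean is
$$A(\theta)=\omega(|\theta|)\,\bar F(P_\theta),\qquad\text{where }\ \omega(x)=(x/N)^Ne^{N-x}\in[0,1].$$
Thus $A\ge0$, and $A\le1$ whenever some $\theta_i=0$.

Under $\psi_1^{\otimes u}$, the variable $|\theta|$ has mean $N$ and variance at most $2\cdot10^{-5}N$. By Chebyshev's inequality, $||\theta|-N|\le\sqrt N/2$ with probability at least $1/2$. On that event $P_\theta\in\mathcal G$ and $\omega(|\theta|)\ge e^{-1/4}>1/2$. Hence $\int A\,d\psi_1^{\otimes u}\ge4$, which contradicts Lemma 8. $\blacksquare$

### C.2 A common reduction

Fix $r<u$ and write $\varepsilon=\varepsilon(r,u)$ and $\zeta=\zeta_r$. Each construction below has *hard* clients of several types, and one scenario for each type $\sigma$. In scenario $\sigma$, hard clients of type $\sigma$ draw $P$ from $\nu_1$, and all other hard clients draw $P$ from $\nu_0$.

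For each example, a hard client draws a pattern from $P$ with probability $\zeta$, and otherwise uses the empty pattern. It turns the pattern into a labeled example by a rule that depends on neither $P$ nor the scenario.

**Lemma 9.** *If every admissible menu has risk at least $\rho$ in at least half of the scenarios, then every learner has expected risk at least $\rho/4$ in some scenario.*

*Proof.* Compare each scenario with the reference population in which all hard clients use $\nu_0$. By Lemma 3, the data can be coupled to agree unless some client makes more than $r$ draws from $P$. This cannot happen if $n\le r$. Otherwise it has probability at most $p\,(en\zeta/(r+1))^{r+1}=1/4$.

By averaging, there is a scenario in which the learner's output on the reference data has risk at least $\rho$ with probability at least $1/2$. On that scenario's own data, the probability is at least $1/4$. $\blacksquare$

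Every class below has at most $8q$ members, so its VC dimension is at most $d$.

### C.3 Proof of Theorem 4(a)

The inputs are pairs $(j,z)$ with $j\in[12u]$ and $z\subseteq[u]$, and all labels are $+1$. The class contains $h_1,\dots,h_u$ and $g_1,\dots,g_{12u}$. Here $h_i(j,z)=-1$ exactly when $i\in z$, and $g_l(j,z)=+1$ exactly when $j=l$.

Split $[12u]$ into twelve pools of size $u$. Every client is hard. It picks one uniform $j$ and turns each pattern $z$ into the input $(j,z)$. Its type is the pool containing $j$. Scenario $\sigma$ is realized by the $h_i$ together with the $g_l$ of pool $\sigma$, which makes $2u\le q$ models.

A proper menu contains at most $q\le3u$ of the $g_l$. So for at least half of the pools, it omits at least half of the pool. In those scenarios its risk is at least $\frac1{12}\cdot\frac12\cdot\frac1{16}\,\zeta\varepsilon$. Apply Lemma 9. $\blacksquare$

### C.4 Proof of Theorem 4(b)

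**The population.** The input space is a Boolean cube, and a *literal* is a function $x\mapsto\pm x_j$. The coordinates consist of:

- groups $1,\dots,u$, each of size $K$;
- group $0$, of size $K^3$, split into $B$ equal pools;
- $q$ spare coordinates.

Choose a set $\mathcal A$ of exactly $q-2K^3/B$ literals outside group $0$ that includes all $2uK$ literals of groups $1,\dots,u$. The class consists of $\mathcal A$ and the literals of group $0$.

Half of the clients are *anchors*. An anchor picks a uniform $\chi\in\mathcal A$, and has uniform inputs labeled by $\chi$.

The other half are hard. A hard client picks an independent uniform literal $\chi_i$ from each group $i=0,\dots,u$. Its type is the pool of $\chi_0$. It turns a pattern $z$ into an example as follows.

1. Keep each element of $z$ independently with probability $1/2$, obtaining $z'$.
2. For $0\le i\le u$, set $\xi_i=-1$ if $i\in z'$, and $\xi_i=1$ otherwise. In particular, $\xi_0=1$.
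3. Draw a uniform label $y$, and a uniform $x$ subject to $\chi_i(x)=\xi_iy$ for all $i$.

Scenario $\sigma$ is realized by $\mathcal A$ together with the $2K^3/B$ literals of pool $\sigma$.

For a classifier $f$ with Fourier coefficients $\hat f$, let $\Delta(f)=1-\max_j\hat f(\{j\})^2$, where $j$ ranges over the coordinates outside group $0$.

**Lemma 10.** *Fix $f$, and fix $P$ with $\mu_*(P)\ge\varepsilon$. Over the choice of $\chi_0,\dots,\chi_u$, the probability that $f$ has loss at most $\zeta\varepsilon/16$ on the hard client is at most $C_1\Delta(f)/K^3$, for an absolute integer constant $C_1$.*

*Proof.* Write $\Delta=\Delta(f)$. Call a coordinate $j$ *large* if $|\hat f(\{j\})|\ge1/12$, and *small* otherwise. There are at most $144$ large coordinates.

Let $P'$ be the law of $z'$ when $z\sim P$. The *test laws* are $P'$ and the laws $P'(\cdot\mid i\in z')$ for the groups $i\ge1$ that contain a large coordinate. There are at most $145$ test laws, and they do not depend on the chosen literals.

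Let $a_i=\mathbb E[f\chi_i]$ under the uniform distribution. When $z'$ follows a test law, the Fourier expansion of $f$ gives
$$\mathbb E[yf(x)]=\sum_{i=0}^um_ia_i+R,\qquad m_i=\mathbb E\xi_i .$$
Here $R$ collects the odd sets of three or more selected coordinates. Even sets vanish because $y$ is uniform. We exclude three events.

*First, $|R|\ge1/4$ for some test law.* The random signs of the literals make the terms of $R$ orthogonal. A set $S$ of coordinates is selected with probability at most $K^{-|S|}$. By Parseval's identity, $\mathbb ER^2\le\Delta/K^3$. So this event has probability at most $C\Delta/K^3$.

*Second, the small coordinates contribute at least $1/4$ to $\sum_im_ia_i$ for some test law.* Their squared coefficients sum to at most $2\Delta$, since either the coordinate defining $\Delta$ is large or $\Delta\ge1/2$. Their contribution is thus a sum of independent centered terms, bounded by $\tau=1/12$, with total variance at most $v=2\Delta/K$. Bennett's inequality bounds the probability of reaching $\lambda$ by $(ev/(\tau\lambda))^{\lambda/\tau}$. At $\lambda=3\tau=1/4$, this is at most $C\Delta/K^3$.

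*Third, $\chi_0$ uses a large coordinate, or at least three large coordinates are selected.* This has probability at most $C/K^3$, and it is impossible unless $\Delta\ge1/144$. So its probability is also at most $C\Delta/K^3$.

Suppose that none of these events occurs and that $f$ has loss at most $\zeta\varepsilon/16$. Since $P'(i\in z')\ge\varepsilon/2$, its loss under each test law is at most $1/8$, so $\mathbb E[yf(x)]\ge3/4$. The selected large coordinates must then contribute a positive amount under every test law. There are at most two of them, and neither lies in group $0$.

Under $P'$, step 1 ensures that all $m_i\in[0,1]$. So some selected large coordinate has $a_i>0$. Take the one with the greatest $a_i$. Under $P'(\cdot\mid i\in z')$ we have $m_i=-1$, while $m_l\in[0,1]$ for $l\ne i$, again by step 1. The large coordinates now contribute at most $-a_i+a_i=0$, a contradiction. $\blacksquare$

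**The cost of repairs.** Set $B=16C_1$ and fix any menu $f_1,\dots,f_q$. Let $e_\chi$ be its loss on anchor $\chi$, and let $E=\sum_{\chi\in\mathcal A}e_\chi$.

If $e_\chi<1/8$, the best model for $\chi$ has correlation above $3/4$ with $\chi$, and satisfies $\Delta\le4e_\chi$. No model has correlation above $3/4$ with two different literals, so these models are distinct. The other models number $2K^3/B$ plus the number of anchors with $e_\chi\ge1/8$. Therefore
$$\sum_j\Delta(f_j)\le2K^3/B+8E.$$

If $E\ge K^3/(4B)$, the anchors contribute risk at least $K^3/(8Bq)$ in every scenario.

Otherwise $\sum_j\Delta(f_j)\le K^3/(4C_1)$. Draw $P$ from $\nu_1$ conditioned on $\mu_*(P)\ge\varepsilon$. By Lemma 10, the probability that some model has loss at most $\zeta\varepsilon/16$ on the hard client is at most $1/4$. For at least half of the pools $\sigma$, this probability is at most $1/2$ conditionally on type $\sigma$. In those scenarios the risk is at least $\frac1{2B}\cdot\frac1{16}\cdot\frac12\cdot\frac{\zeta\varepsilon}{16}$. Apply Lemma 9. $\blacksquare$

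### C.5 Proof of Theorem 4(c)

Take $u=q$ and $r=q-1$, so that $\varepsilon\ge cq^{-3/2}$. There are $q+1$ anchors, namely a set $W$ of size $q-2$ and three more, $v_0,v_1,v_2$. For $\sigma\in\{1,2\}$, let $U_\sigma=W\cup\{v_0,v_\sigma\}$, which we identify with $[q]$.

The input space is the disjoint union of a cube $\{\pm1\}^{W\cup\{*\}}$, a point $o$, and all pairs $(\sigma,z)$ with $z\subseteq U_\sigma$. Each anchor has exactly three of the following components, with weight $1/3$ each.

- Every anchor has a uniform point $x$ of the cube. An anchor $v\in W$ labels it $x_v$, and $v_0,v_1,v_2$ label it $x_*$.
- For each $\sigma$ with $v\in U_\sigma$, anchor $v$ has the point $(\sigma,\{v\})$ with label $-1$.
- The anchors $v_1$ and $v_2$ have the point $o$, with opposite labels.

Half of the clients are anchors, chosen uniformly. A quarter are hard clients of each type $\sigma$. These turn a pattern $z\subseteq U_\sigma$ into the input $(\sigma,z)$ with label $+1$.

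**Realizability.** Let $I$ be a single anchor or a pair $\{v_0,v_\sigma\}$. Define $h_I$ to agree with the anchors in $I$ on the cube and at $o$. On the remaining inputs, let it output $-1$ exactly when $z$ meets $I$. These classifiers form the class.

In scenario $\sigma$, use $h_{\{v\}}$ for $v\in W$, together with $h_{\{v_0,v_\sigma\}}$ and $h_{\{v_{3-\sigma}\}}$. This menu fits every anchor, and its last model fits every hard client of type $\sigma$. A hard client of the other type has $\mu_v(P)=0$ for some $v\in U_{3-\sigma}$, and the model whose index set contains $v$ fits it.

**The risk.** Fix any menu. Say that a model *serves* an anchor if its loss there is below $1/12$. It is then correct on both of the anchor's points and on more than $3/4$ of the cube. Hence the only pairs of anchors that one model can serve are $\{v_0,v_1\}$ and $\{v_0,v_2\}$.

If some anchor is not served, the risk is at least $1/(24(q+1))$ in both scenarios. Otherwise the $q$ anchors in $W\cup\{v_1,v_2\}$ use all $q$ models, and $v_0$ shares a model with $v_{3-\sigma}$ for some $\sigma$. Every model then serves some $v\in U_\sigma$, so it outputs $-1$ at $(\sigma,\{v\})$. By the last part of Lemma 3, the risk in scenario $\sigma$ is at least $\zeta\varepsilon/64$. Apply Lemma 9. $\blacksquare$

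## Appendix D. Supplementary material for clustering with votes

### D.1 Proof of Lemma 5

We use the following result (Sachdeva and Vishnoi, 2014, Theorem 4.1). For $\lambda>0$ and $\delta\in(0,1/2)$, the function $e^{-\lambda x}$ is within $\delta$, on $[0,1]$, of a polynomial of degree
$$\ell\le C\big(\sqrt{\lambda\ln(1/\delta)}+\ln(1/\delta)\big).\tag{4}$$
The absolute values of its coefficients sum to at most $5\cdot6^\ell$. Indeed, its coefficients in the shifted Chebyshev basis are at most $4$ in absolute value, and the absolute coefficients of the $j$-th basis polynomial sum to at most $6^j$.

**The functional.** Consider the following experiment, which the learner never runs.

- *Filtering.* Start with $U=[Q]$. Patterns from $P$ arrive as a rate-one Poisson process on $[0,t]$. A pattern $z$ is *accepted* if $|U|>u$ and $w_U(z)\ge u^{-1/2}$. In that case, replace $U$ by $U\setminus z$.
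- *Covering.* Draw $\tau\in[1,t]$ with $\Pr(\tau\ge x)=1/x$ for $x\in[1,t]$. Then draw $\mathrm{Poi}(\tau)$ fresh patterns.

Let $V(P)$ be the probability that the final $U$ has at most $u$ elements and is covered by the fresh patterns. An index with $\mu_i(P)=0$ is never removed or covered, which proves property 2.

**Property 3.** Suppose the second alternative fails. Then every $U$ with $|U|>u$ satisfies
$$\mathbb E_P\big[w_U\mathbf 1\{w_U\ge u^{-1/2}\}\big]\ge\mathbb E_P[w_U^2]-1/u>\Lambda/t.$$
During filtering, the mean of $|U|\,\mathbf 1\{|U|>u\}$ therefore decays exponentially at rate at least $\Lambda/t$. Filtering ends with $|U|>u$ with probability at most $qe^{-\Lambda}=1/2$.

If $\mu_*<\Lambda/t$, the first alternative holds. Otherwise $\tau\ge\Lambda/\mu_*$ with probability $\mu_*/\Lambda$, and in that case the fresh patterns cover $[Q]$ with probability at least $1/2$. Hence $V\ge\mu_*/(4\Lambda)$, and the first alternative holds again.

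**Property 1.** Note that $C_2\le t\le q^2$, so $\ln t\le2\Lambda$. The constants $C$ below do not depend on $C_2$.

Given a final set $U$ with $|U|\le u$, let $Z$ count its uncovered elements. The indicator of $Z=0$ is within $1/t$ of $e^{-Z\ln t}$. By (4) with $\lambda=u\ln t$, it is within $2/t$ of a polynomial in $Z/u$ of degree at most $C\sqrt u\Lambda$.

Each power of $Z/u$ is a nonnegative combination, of total weight at most one, of indicators that all elements of a set $S\subseteq U$ remain uncovered. So, given $U$ and $\tau$, the covering probability is within $2/t$ of
$$\sum_{S\subseteq U}c_{U,S}\,e^{-\tau P(z\cap S\ne\emptyset)},\qquad\text{where }\ \sum_S|c_{U,S}|\le e^{C\sqrt u\Lambda}.$$
The coefficients do not depend on $P$.

Each acceptance multiplies $|U|$ by at most $1-u^{-1/2}$, so there are at most $J=\lceil\sqrt u\Lambda\rceil$ acceptances. Given $z_1,\dots,z_j$, let $U_l=[Q]\setminus(z_1\cup\dots\cup z_l)$. Let $I(z_1,\dots,z_j)$ indicate that these patterns would be accepted in turn and that $|U_j|\le u$. Summing over the accepted patterns and their arrival times shows that $V(P)$ is within $2/t$ of
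$$\sum_{j=0}^J\ \int_{0=t_0<t_1<\dots<t_j<t}\mathbb E_\tau\,\mathbb E_{z_1,\dots,z_j\sim P}\Big[I(z_1,\dots,z_j)\sum_Sc_{U_j,S}\,e^{-2t\,\mathbb E_Pg}\Big]\,dt_1\cdots dt_j,\tag{5}$$
where
$$g(z)=\frac1{2t}\Big(\sum_{l=1}^j(t_l-t_{l-1})\,\mathbf 1\{z\text{ would be accepted at }U_{l-1}\}+\tau\,\mathbf 1\{z\cap S\ne\emptyset\}\Big)\in[0,1].$$
The first part of $g$ accounts for the absence of other acceptances. No term is needed after $t_j$, because nothing is accepted once $|U|\le u$.

The exponentials in (5) have total absolute weight at most $e^{C\sqrt u\Lambda}\sum_{j\le J}t^j$, which is at most $\Omega=e^{C\sqrt u\Lambda^2}$. Replace $e^{-2tx}$ by the polynomial from (4) with $\delta=1/(t\Omega)$. This changes (5) by at most $1/t$. The degree is
$$\ell\le C\Big(\sqrt{t\sqrt u\Lambda^2}+\sqrt u\Lambda^2\Big)\le C\kappa/\sqrt{C_2}.$$
For large $C_2$, each of $\ell$, $J$ and $\ln\Omega$ is at most $\kappa/2$.

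To define $T$, use the first $J$ observed patterns as $z_1,\dots,z_J$. Replace each power $(\mathbb E_Pg)^i$ by $g(z_{J+1})\cdots g(z_{J+i})$, and carry out the sums and the integrals over $t_1,\dots,t_j,\tau$. The result is an unbiased estimate of the polynomial version of (5), and $|T|\le5\cdot6^\ell\,\Omega\le e^{2\kappa}$. $\blacksquare$

### D.2 Proof of Theorem 6

Use the parameters of Section 5.3. If $\kappa<C_2\sqrt u\Lambda^2$, then $\Lambda/n\le C\Lambda^3\sqrt u/(nk)$, and Appendix B.1 suffices. If $s\ge q$, then $\Lambda q^2/u^3\ge1/2$, and the claim is trivial. Otherwise run VoteCluster. We may assume $C_2\ge8$.

**One client.** Fix $\mathbf h\in\mathcal H^Q$ and a client. Define $e_*$ and $\bar e$ as in Appendix B, and let $P$ be the law of the pattern of one block. A classifier with loss $x$ errs somewhere in a block with probability at least $\min\{1,bx\}/2$. Let $\rho\le e_*$ be the client's loss after step 3, averaged over the triples. There are three cases.

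1. If $e_*>1/b$, then $e_*\ge\kappa/n\ge8\Lambda/n$. By (2), $\rho\le4\bar e$.
2. If $e_*\le1/b$ and the first alternative of Lemma 5 holds, then $\rho\le2\mu_*(P)/b\le2\Lambda(4V(P)+1/t)/b$.
3. Suppose $e_*\le1/b$ and the second alternative holds for a set $U$. Some triple lies in $U^3$, except with probability at most $e^{-s(u/q)^3}\le1/u$. The first such triple is uniform on $U^3$. Its vote errs in a block only if two of its three entries lie in the block's pattern, which has probability at most $3\mathbb E_P[w_U^2]$. The loss of the menu never exceeds $1/b$, so $\rho\le7(1/u+\Lambda/t)/b$.

In all cases,
$$\rho\le8\Lambda\Big(\bar e+\frac{V(P)}b\Big)+\frac{7\Lambda}{bt}+\frac7{bu}.\tag{6}$$
For the proper learner, $u=q$ rules out case 3, and the last term is absent.

**The population.** Let $\Psi(\mathbf h)$ be the population mean of $\bar e+V(P)/b$. By Lemma 5, it is within $3/(bt)$ of the expected score.

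Assign each client to a model that fits it in a menu of risk zero, and delete the $s$ least used models. The remaining models fit all but an $s/q$ fraction of the clients, so they have $\Psi\le2s/q$. The score is bounded by $1+e^{2\kappa}\le3p^{1/16}$, so (1) applies. The list chosen in step 2 therefore satisfies
$$\mathbb E\,\Psi(\mathbf h)\le\frac{2s}q+\frac6{bt}+\frac C{n^2}.$$

Finally, $s/q\le2\Lambda q^2/u^3$ and $1/(bt)\le C\Lambda^2\sqrt u/(nk)$. When $u\ge k^{4/3}$, we also have $1/(bu)\le k/(nu)\le\sqrt u/(nk)$. Averaging (6) over the population proves both bounds. $\blacksquare$

## Appendix E. Proofs of Theorems 1 and 2

**Upper bounds in Theorem 1.** Appendix B.1 and the first part of Theorem 6 give $M\le M_{\rm prop}\le C\Lambda^3\Phi_{\rm prop}$. If $nk\ge q^{3/2}$, then $\Phi=\Phi_{\rm prop}$.

Otherwise take $u=\lceil(q^2nk)^{2/7}\rceil$, so that $k^{4/3}\le(nk)^{2/3}\le u\le q$. Theorem 6 then gives $M\le C\Lambda^3q^{2/7}/(nk)^{6/7}$.

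**Lower bounds in Theorem 1.** Let $q_0$ be a large absolute constant.

First suppose $k\ge q/q_0$. If $n<q$, then $\zeta_{q-1}=1$ and $nk\ge cq^2$. If $n\ge q$, then $\ln p\le k<q$, so $\zeta_{q-1}\ge cq/n$. In both cases, Theorem 4(c) gives $M\ge c\sqrt q/(nk)$, which implies both lower bounds.

Now suppose $k<q/q_0$, so that $q>q_0$, and take $r=k$. Either $k=n$ or $k\ge\ln p$, so $\zeta_k\ge ck/n$. For $k<u\le q$, it follows that
$$\zeta_k\,\varepsilon(k,u)\ge\frac c\Lambda\min\Big\{\frac1n,\frac{\sqrt u}{nk}\Big\}.\tag{7}$$
Theorem 4(a) now gives the bound on $M_{\rm prop}$.

For $M$, apply Theorem 4(b) with $K=B\lceil(q\Phi)^{1/3}/(4B)\rceil$, which ensures $K^3/q\ge\Phi/64$.

- If $K=B$, the conditions of Theorem 4(b) hold for large $q_0$, and $u\ge cq$. So (7) is at least $c\Phi/\Lambda$.
- Otherwise $K\le(q\Phi)^{1/3}/2$. This gives $K^3\le q/8$ and $K\le q^{3/7}(nk)^{-2/7}$. Hence $kK\le(qk)^{3/7}\le q^{6/7}$, so $k<u$ for large $q_0$. Also $\sqrt u/(nk)\ge cq^{2/7}/(nk)^{6/7}$, so (7) is again at least $c\Phi/\Lambda$. $\blacksquare$

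**Theorem 2.** For $n\ge q$ we have $\zeta_{q-1}=\frac q{en}(4p)^{-1/q}$, and Theorem 4(c) gives the lower bound. The upper bound was proved in Appendix B.2. $\blacksquare$
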